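\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{Minimax limits of amplitude unevenness in counting many nominally equispaced sinusoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Strong sinusoids can hide a weak neighbor from an algorithm that estimates the number of sinusoids. We determine how much of this effect is unavoidable. The sinusoids occupy the first $\nu$ of a row of disjoint frequency intervals with half-width $\delta$ and spacing $s$, both measured in DFT bins. They are observed in white Gaussian noise of known level. Their amplitudes, relative to the noise after coherent integration, lie between $A$ and $B$. Suppose that $B$ is large and that $\nu$ may exceed a constant times $\ln^2B$. Up to powers of the logarithms of $B$ and of the sample size, the smallest $A$ that allows reliable counting in the worst case is $B^{\max(1-s/2,0)}$ for every fixed $\delta>0$, and $B^{\max(1-s,0)}$ for $\delta=0$. For intervals centered at consecutive DFT bins it is $\sqrt{1+\delta B}$, uniformly in $\delta\le1/4$. In the latter setting quasilikelihood algorithms, which use only the DFT values at the centers, need $A>\delta B/4$. The matching upper and lower bounds come from a single family of band-limited functions. The algorithm that attains them uses the value of $B$ and a nonconvex search.
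\end{abstract}

\begin{IEEEkeywords}
model order selection, sinusoids in noise, amplitude unevenness, dynamic range, partially unknown frequencies, quasilikelihood approach, minimax error probability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{his} paper concerns a model order selection (MOS) problem: finding how many sinusoids a noisy record contains when some of them are much stronger than others. Penalized likelihood algorithms for counting sinusoids are well developed \cite{Stoica,Nadler}, and it has long been known that leakage from strong components can hide weak ones \cite{Harris}.

Kharin \cite{Kharin} studies this problem for {\it partially unknown} frequencies, each of which lies in a small known interval. He compares the maximum likelihood (ML) approach, which estimates the frequencies, with the quasilikelihood (QL) approach \cite{KC}, which replaces them by nominal values. He finds that penalties that tolerate frequency errors are sensitive to {\it amplitude unevenness}, the ratio of the largest amplitude to the smallest. As a compromise he introduces the PMEP-C algorithm, whose penalty grows as a tunable power of the largest log-likelihood increment.

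That power is a design parameter. We ask whether the problem has a power of its own. How must the weakest amplitude grow with the strongest one if {\it any} algorithm is to find the number of sinusoids?

We answer this question for nested models with equally spaced, disjoint frequency intervals and white Gaussian noise of known level. Let the intervals have spacing $s$ and half-width $\delta$ in bins of the discrete Fourier transform (DFT). Let the normalized amplitudes lie in $[A,B]$, where $B$ is large, and allow orders above a constant times $\ln^2B$. Up to logarithmic factors, the worst-case critical value of $A$ is
\[
B^{\max(1-s/2,\,0)}\ \text{ for fixed }\delta>0,\qquad
B^{\max(1-s,\,0)}\ \text{ for }\delta=0 .
\]
The simulations in \cite{Kharin} use $s=1$. At this spacing, with the intervals centered on the DFT grid and $\delta\le1/4$, we show that the critical value is $\sqrt{1+\delta B}$. For $\delta B\ge1$, this is essentially the geometric mean of the noise level $1$ and the leakage level $\delta B$. The QL approach cannot go below a quarter of the leakage level.

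The closest earlier results concern the resolution limit for counting. For a cluster of $\nu$ lines in bounded noise, Liu and Zhang \cite{LiuZhang} show that the required separation is proportional to $A^{-1/(2\nu-2)}$. Their bounds do not involve the largest amplitude, and when solved for $A$ they differ by a factor exponential in $\nu$. Gassiat and Naulet \cite{GN} obtain rates for the order of a Gaussian mixture, also up to such a factor. He, Liu, and Wang \cite{HLW} include the amplitude ratio, for two lines. We know of no earlier result that determines the dependence on the largest amplitude for many sinusoids with uncertain frequencies.

Several ingredients are classical. Density thresholds for stable spectral recovery, and the use of two interleaved combs in lower bounds, are familiar from super-resolution \cite{Donoho,Moitra}. The exponent $1-s$ for known frequencies is a deterministic counterpart of the Szeg\H{o}--Kolmogorov formula for predicting a band-limited process in noise \cite{GS,Lapidoth}. That formula requires an exact lattice. Our main step is to transfer its extremal function to irregular, possibly coinciding frequencies with only a logarithmic loss. We do this by locating real zeros and then moving them. Moving zeros is a standard device in nonharmonic Fourier analysis \cite{Young}.

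Section~\ref{form} describes the model, and Section~\ref{design} gives the algorithm. Section~\ref{perf} contains the matching bounds. Section~\ref{ql} treats the QL approach and fixed filters. Section~\ref{unev} discusses consequences and restrictions. Two lemmas are proved in the Appendix.

\section{Problem Formulation}\label{form}
We place the time origin at the center of the record and divide the data by the known noise standard deviation $\sigma$. The $N$ samples are then $x(t)=y(t)+n(t)$, $t=-\frac{N-1}2,\ldots,\frac{N-1}2$. The variables $n(t)$ are independent and standard Gaussian, and
\begin{equation}\label{model}
y(t)=N^{-1/2}\sum_{i=1}^{\nu}\re\big(c_ie^{2\pi\jj\xi_it/N}\big),\qquad 1\le\nu\le\mathcal N .
\end{equation}
Here $\jj^2=-1$, and $\xi_i$ is a frequency in DFT bins. A sinusoid of physical amplitude $a_i$ has $|c_i|=a_i\sqrt N/\sigma$. The frequencies satisfy
\[
\xi_i\in\Omega_i=[\xi_i^*-\delta,\xi_i^*+\delta],\qquad \xi_i^*=\xi_1^*+s(i-1),\qquad 0\le\delta<s/2 .
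\]
The intervals $\Omega_1,\ldots,\Omega_{\mathcal N}$ are known and lie in $[\beta N,(\frac12-\beta)N]$ for a fixed $\beta>0$. The case $\delta=0$ is that of known frequencies.

Let $\mathcal S_\nu(A,B)$ be the set of signals \eqref{model} with $A\le|c_i|\le B$ for all $i\le\nu$. The error probability $p_e$ of a MOS algorithm is the probability that its output $\hat\nu$ differs from the true order. We write
\[
\ell=\ln B,\qquad \langle z\rangle=1+|z|,\qquad
\hat f(\xi)=N^{-1/2}\sum_tf(t)e^{-2\pi\jj\xi t/N},\qquad
\|f\|_*=\max_{k\in\mathbb Z}|\hat f(k)| .
\]
The letter $C$ denotes positive constants that may change from line to line. Throughout, $B\ge B_0$. Unless stated otherwise, $C$ and $B_0$ depend only on $s,\delta,\beta$.

\section{Algorithm Design}\label{design}
Put $\tau=2\sqrt{\ln(NB)}$. We use the algorithm $\hat\nu=\arg\min_\nu R(\nu)$ with the decision function
\begin{equation}\label{alg}
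R(\nu)=\begin{cases}
\nu,&\text{if }\|x-y'\|_*\le\tau\text{ for some }y'\in\mathcal S_\nu(0,B),\\
\mathcal N+1,&\text{otherwise.}
\end{cases}
\end{equation}
It selects the sparsest admissible signal, as in \cite{LiuZhang}, with a residual test of the kind used in \cite{CT}. It requires $B$ but not $A$.

{\it Definition}. A function $\Gamma$ of the parameters is a {\it critical amplitude} if there is a constant $C$ for which both of the following properties hold.

P.1. If $N\ge C\ell^2$ and $A\ge\Gamma\ell^C\ln N$, then algorithm \eqref{alg} has $p_e\le1/(NB)$ for every $\nu\le\mathcal N$ and every $y\in\mathcal S_\nu(A,B)$.

P.2. If $0<A\le\Gamma\ell^{-C}$ and $C\ell^2\le\nu\le\mathcal N$, then there are $y\in\mathcal S_\nu(A,B)$ and $y'\in\mathcal S_{\nu-1}(A,B)$ such that every MOS algorithm has $p_e\ge1/2-1/\ell$ for at least one of them.

\section{Consistency and performance analysis}\label{perf}
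\subsection{The critical amplitude}
\begin{theorem}\label{main}
Fix $s>0$ and $0\le\delta<s/2$. Then $\Gamma=B^\kappa$ is a critical amplitude, where
\[
\kappa=\begin{cases}\max(1-s/2,\,0),&\delta>0,\\ \max(1-s,\,0),&\delta=0.\end{cases}
\]
\end{theorem}

For $s<2$ the exponent jumps at $\delta=0$. The next theorem describes the transition when $s\ge1$.

\begin{theorem}\label{unif}
Fix $1\le s<2$. If $s=1$, assume that $\xi_1^*$ is an integer. For $0\le\delta\le1/4$,
\[
\Gamma=(1+\delta B)^{1-s/2}
\]
is a critical amplitude, with $C$ and $B_0$ independent of $\delta$.
\end{theorem}

The two theorems are proved together in the rest of this section.

\subsection{Properties of band-limited filters}
By {\it type} we mean the exponential type of an entire function. We use the following form of the Paley--Wiener theorem \cite{Young}. If $G$ has type at most $a$ and $G(u)=O(u^{-2})$ on $\mathbb R$, then $\int G(u)e^{-\jj\theta u}du$ is continuous in $\theta$ and vanishes for $|\theta|\ge a$.

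To localize a filter in frequency we multiply it by
\[
S(z)=\Big(\frac{\sin(z/T)}{z/T}\Big)^m,\qquad m=9+\lceil3\ell\rceil,\qquad T=m\ell .
\]
This function has type $1/\ell$. Since $|\sin z|\le e^{|\im z|}\min(1,|z|)$,
\begin{equation}\label{S}
\langle z\rangle^9|S(z)|\le\ell^C\min(1,T/|z|)^{3\ell}\qquad\text{for }|\im z|\le1 .
\end{equation}

The main tool is a frequency response that passes the origin and suppresses an irregular sequence of points on one side of it.

\begin{lemma}\label{filter}
Let $0<\alpha\le1$ and $b>0$. Let $\lambda_1,\lambda_2,\ldots$ be real numbers, not necessarily distinct, with $\lambda_k\ge b$ and $|\lambda_k-k|\le3$. For $\ell\ge\ell_0$ and $0\le L\le\ell$ there are an even integer $q\ge6$ and an entire function $W$ of type at most $\pi\alpha$, real on $\mathbb R$, such that $W(0)=1$, $W(\lambda_k)=0$ for $k\le q$, and, for real $u$,
\begin{align}
|W(u)|&\le\ell^Ce^{(1-\alpha)L}\langle u\rangle^{-3}&&\text{for all }u,\label{Wa}\\
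|W(u)|+|W'(u)|&\le\ell^Ce^{-\alpha L}\langle u\rangle^{-3}&&\text{for }u\ge q-2,\label{Wb}\\
|W(u)|&\le e^{-\ell}\langle u\rangle^{-3}&&\text{for }|u|\ge C\ell^2.\label{Wc}
\end{align}
Here $C$ and $\ell_0$ depend only on $\alpha$ and $b$.
\end{lemma}

Every $\lambda_k$ with $k>q$ lies in the range of \eqref{Wb}. Thus each $\alpha$ decibels of suppression cost $1-\alpha$ decibels of noise gain. The second lemma lets us apply such responses to real sampled data.

\begin{lemma}\label{sampling}
Let $U$ be entire of type at most $\pi$. Suppose that, for some $\xi_0\in\bigcup_i\Omega_i$, we have $|U(\xi)|\le CB^{-1}|\xi-\xi_0|^{-3}$ for all real $\xi$ with $|\xi-\xi_0|\ge2\beta N$. If $y,y'\in\mathcal S_\nu(0,B)$ have parameters $(c_i,\xi_i)$ and $(c_i',\xi_i')$, then
\[
\Big|\sum_{i=1}^\nu\big(c_iU(\xi_i)-c_i'U(\xi_i')\big)\Big|\le2\|y-y'\|_*\sum_{k\in\mathbb Z}|U(k)|+C .
\]
\end{lemma}

\subsection{Performance of the proposed algorithm}
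\begin{IEEEproof}[Proof of P.1 in Theorems \ref{main} and \ref{unif}]
Each $|\hat n(k)|^2$ is distributed as a convex combination of the squares of two standard Gaussian variables. Also, $|\hat n(k)|$ has period $N$ in $k$. Hence
\[
\Pr(\|n\|_*>\tau)\le2Ne^{-\tau^2/2}\le1/(NB).
\]
Assume that $\|n\|_*\le\tau$. The true order $\nu$ passes the test in \eqref{alg}, so $\hat\nu\le\nu$. Suppose that $\hat\nu<\nu$. Then some $y'\in\mathcal S_{\hat\nu}(0,B)$ satisfies $\|y-y'\|_*\le2\tau$. Put $c_i'=0$ and $\xi_i'=\xi_i$ for $\hat\nu<i\le\nu$. It suffices to show that
\begin{equation}\label{goal}
|c_\nu|\le\Gamma\ell^C\ln N,
\end{equation}
because this contradicts $|c_\nu|\ge A$ once the constant in P.1 is large enough.

Let $D=1$ in the case $\delta=0$ of Theorem~\ref{main}, and $D=2$ otherwise. Put $\alpha=\min(1,s/D)$. For $D=1$ take $\lambda_k=k$. For $D=2$ take
\[
\lambda_{2k-1}=\frac2s(\xi_\nu-\xi_{\nu-k}),\qquad
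\lambda_{2k}=\frac2s(\xi_\nu-\xi'_{\nu-k}),\qquad 1\le k<\nu,
\]
and let each remaining term equal its index. Both displayed numbers are within $4\delta/s<2$ of $2k$. Thus Lemma~\ref{filter} applies with $b=\min(1,2-4\delta/s)$, which equals $1$ in Theorem~\ref{unif}.

The function $U(\xi)=W(D(\xi_\nu-\xi)/s)$ has type at most $\pi$, and $U(\xi_\nu)=1$. It satisfies the hypothesis of Lemma~\ref{sampling} by \eqref{Wc} and $N\ge C\ell^2$. By \eqref{Wa}, $\sum_k|U(k)|\le\ell^Ce^{(1-\alpha)L}$.

Let $\Delta=\max_{i<\nu}|c_i-c_i'|$. For $i=\nu-k<\nu$ write
\[
c_iU(\xi_i)-c_i'U(\xi_i')=(c_i-c_i')U(\xi_i)+c_i'\big(U(\xi_i)-U(\xi_i')\big).
\]
If $Dk\le q$, this is zero. Otherwise both arguments of $W$ are at least $q-2$, since $q$ is even. Then \eqref{Wb} bounds the expression by $\ell^Ce^{-\alpha L}k^{-3}(\Delta+\delta B)$. Lemma~\ref{sampling} now gives
\begin{equation}\label{sep}
|c_\nu|\le\ell^C\big[e^{(1-\alpha)L}\ln N+e^{-\alpha L}(\Delta+\delta B)\big],\qquad0\le L\le\ell .
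\end{equation}
For Theorem~\ref{main}, take $L=\ell$ and use $\Delta\le2B$. This yields \eqref{goal} with $\Gamma=B^{1-\alpha}=B^\kappa$.

For Theorem~\ref{unif}, we show that
\begin{equation}\label{Delta}
\Delta\le\ell^C(1+\delta B)\ln N .
\end{equation}
Then \eqref{sep} with $e^L=1+\delta B$ yields \eqref{goal}.

If $s>1$, fix $i<\nu$ and take
\[
U(\xi_i^*+u)=\frac{\sin(\pi u/s)}{\pi u/s}\,S(u).
\]
Its type is $\pi/s+1/\ell\le\pi$. It equals $1$ at $\xi_i^*$ and vanishes at all other nominal frequencies. By \eqref{S} and Cauchy's estimate, $|U(\xi)|+|U'(\xi)|\le\ell^C\langle\xi-\xi_i^*\rangle^{-3}$. Hence $\sum_kc_kU(\xi_k)=c_i+O(\ell^C\delta B)$, and likewise for $y'$. Lemma~\ref{sampling} applies by \eqref{S} and gives \eqref{Delta}.

If $s=1$, put $\mathcal D(u)=\sin(\pi u)/(N\sin(\pi u/N))$. Then
\begin{equation}\label{dir}
2\hat y(\xi_i^*)=\sum_k\big[c_k\mathcal D(\xi_k-\xi_i^*)+\bar c_k\mathcal D(\xi_k+\xi_i^*)\big].
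\end{equation}
All arguments of $\mathcal D$ here are within $\delta$ of integers. We have $|\mathcal D(u)-1|\le\pi|u|$ and
\begin{equation}\label{dirb}
|\mathcal D(u)|\le\frac{|\sin\pi u|}{2\operatorname{dist}(u,N\mathbb Z)} .
\end{equation}
Thus $2\hat y(\xi_i^*)=c_i+O(\delta B\ln N)$, and likewise for $y'$. Since $\|y-y'\|_*\le2\tau$, \eqref{Delta} follows.
\end{IEEEproof}

\subsection{A lower bound for all algorithms}
The converse uses Lemma~\ref{filter} again, now with $1-\alpha$ in place of $\alpha$. The values of $W$ become the amplitudes of two nearly identical signals.

\begin{IEEEproof}[Proof of P.2 in Theorems \ref{main} and \ref{unif}]
The total variation distance between the laws of $y+n$ and $y'+n$ is at most the Euclidean norm $\|y-y'\|_2$. The two error probabilities therefore sum to at least $1-\|y-y'\|_2$. It suffices to construct admissible signals with $\|y-y'\|_2\le1/\ell$.

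Appending one sinusoid with $c_\nu=A$ to a signal of order $\nu-1$ gives $\|y-y'\|_2\le A$. This settles the case $\kappa=0$ of Theorem~\ref{main} and the case $\delta B<1$ of Theorem~\ref{unif}.

The other cases rest on one identity. Let $G$ have type at most $\pi(1-\alpha)$, with $G(u)=O(u^{-2})$. For $|\theta|\le\pi\alpha$, the function $G_\theta(u)=G(u)e^{\jj\theta u}$ has type at most $\pi$. By the Paley--Wiener theorem and Poisson summation, $\sum_kG_\theta(2k+d)=\frac12\int G_\theta$ for every real $d$. Hence
\begin{equation}\label{null}
\sum_{k\in\mathbb Z}\big[G_\theta(2k)-G_\theta(2k+d)\big]=0,\qquad|\theta|\le\pi\alpha .
\end{equation}

{\it 1) Partially unknown frequencies.} Let $s<2$ and $\delta B\ge1$. Put
\[
\alpha=s/2,\qquad d=2\delta/s\in(0,1),\qquad e^L=\delta B,\qquad\Gamma_1=(\delta B)^{1-\alpha}.
\]
We prove P.2 for $\Gamma_1$, with constants independent of $\delta$. This covers both theorems, since in each of them $\Gamma\le C\Gamma_1$.

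Call $2k$ and $2k+d$ the two {\it nodes} of {\it slot} $k$. To a finitely supported real array $v$ on the nodes associate
\[
E_v(\theta)=\sum_k\big[v(2k)e^{2\jj k\theta}-v(2k+d)e^{\jj(2k+d)\theta}\big],\qquad
\|E_v\|=\max_{|\theta|\le\pi\alpha}|E_v(\theta)| .
\]

First we build arrays with small $E_v$. Let $\{\rho,\rho'\}=\{0,d\}$. Apply Lemma~\ref{filter} with parameter $1-\alpha$, with $b=1$, and with $\lambda_{2k-1}=2k-\rho$, $\lambda_{2k}=2k+d-\rho$. Set
\[
G(u)=W(u-\rho)\,\frac{u-\rho'}{\rho-\rho'} .
\]
Let $v$ be the restriction of $G$ to slots $-J,\ldots,0$. Here $J=\lceil C\ell^2\rceil$ is large enough for \eqref{Wc} to apply in all slots $k<-J$. We claim that
\begin{equation}\label{block}
v(\rho)=1,\qquad v(\rho')=0,\qquad\max|v|\le\ell^CB/\Gamma_1,\qquad\|E_v\|\le\ell^C/\Gamma_1 .
\end{equation}
The two equalities are immediate. The bound on $\max|v|$ follows from \eqref{Wa}, because $d^{-1}e^{\alpha L}\le B/\Gamma_1$.

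To bound $E_v$, we estimate the terms of \eqref{null} that were omitted. Slots with $2\le2k\le q$ contribute zero. For $2k>q$, \eqref{Wb} gives
\[
|G_\theta(2k)-G_\theta(2k+d)|\le d\max_{[2k,2k+d]}|G_\theta'|\le\ell^Ce^{-(1-\alpha)L}k^{-2},
\]
where the factor $d$ has cancelled the denominator of $G$. By \eqref{Wc}, the slots $k<-J$ contribute at most $C/(dB)\le C/\Gamma_1$ in total. This proves \eqref{block}.

We call $v$ a {\it block} with target $\rho$. It extends $J$ slots to the left of its target. The reflection $u\mapsto d-u$ permutes the nodes and replaces $E_v(\theta)$ by $-e^{\jj d\theta}E_v(-\theta)$. Translation by an even integer also preserves $\|E_v\|$. Hence every node is the target of a block extending to the left and of a block extending to the right, both with the bounds \eqref{block}.

Next we combine blocks so that no amplitude is smaller than $A$. Let $\mathcal V$ consist of the node $0$ and all nodes of slots $-2J,\ldots,-1$. It has $4J+1$ elements. For each node of $\mathcal V$ choose a block with that target. Let it extend to the left if the slot number is at least $-J$, and to the right otherwise. All these blocks are supported in $\mathcal V$.

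Let $v$ now be their linear combination with independent coefficients, uniform on $[-(4J+2)A,(4J+2)A]$. Fix $u\in\mathcal V$ and condition on all coefficients except that of the block with target $u$. This gives $\Pr(|v(u)|<A)\le1/(4J+2)$. By the union bound, some choice of coefficients satisfies
\[
A\le|v(u)|\le\ell^CAB/\Gamma_1\quad(u\in\mathcal V),\qquad\|E_v\|\le\ell^CA/\Gamma_1 .
\]
If $A\le\Gamma_1\ell^{-C-1}$, these upper bounds are at most $B$ and $1/\ell$, respectively.

Finally, define the two signals by
\begin{align*}
c_{\nu+k}&=v(2k),&\xi_{\nu+k}&=\xi^*_{\nu+k},&&-2J\le k\le0,\\
c'_{\nu+k}&=v(2k+d),&\xi'_{\nu+k}&=\xi^*_{\nu+k}+\delta,&&-2J\le k\le-1 .
\end{align*}
This is possible for $\nu>2J$. For $i<\nu-2J$ give both signals the same sinusoid, with $c_i=A$. Then $y\in\mathcal S_\nu(A,B)$, $y'\in\mathcal S_{\nu-1}(A,B)$, and
\[
y(t)-y'(t)=N^{-1/2}\re\big(e^{2\pi\jj\xi_\nu^*t/N}E_v(\pi st/N)\big).
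\]
Since $|\pi st/N|\le\pi\alpha$, we obtain $\|y-y'\|_2\le\|E_v\|\le1/\ell$.

{\it 2) Known frequencies.} Let $\delta=0$ and $s<1$. Apply Lemma~\ref{filter} with parameter $1-s$, $\lambda_k=k$, and $L=\ell$, and choose $J$ as before. Identity \eqref{null} with $G=W$, $\alpha=s$, $d=1$, together with \eqref{Wb} and \eqref{Wc}, gives
\[
\Big|\sum_{k=-J}^0(-1)^kW(k)e^{\jj k\theta}\Big|\le\ell^CB^{s-1},\qquad|\theta|\le\pi s .
\]
Also $|W(k)|\le\ell^CB^s$ by \eqref{Wa}. Take $c_i'=B/2$ for all $i<\nu$. Take $c_\nu=A$, $c_{\nu+k}=B/2+(-1)^kAW(k)$ for $-J\le k\le-1$, and $c_i=B/2$ for the other indices. If $A\le B^{1-s}\ell^{-C-1}$, all amplitudes lie in $[A,B]$. Substituting $\theta=2\pi st/N$ gives $\|y-y'\|_2\le1/\ell$.
\end{IEEEproof}

\section{Quasilikelihood approach}\label{ql}
The filter in the proof of P.1 depends on the frequencies of the two signals being compared. We now show that two natural ways of working with nominal frequencies alone fall short of the critical amplitude.

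\subsection{Algorithms based on the nominal correlators}
For a known noise level, the QL versions of the GIC and PMEP algorithms in \cite{Kharin} depend on the data only through $\hat x(\xi_1^*),\ldots,\hat x(\xi_{\mathcal N}^*)$.

\begin{theorem}\label{bank}
Let $s=1$, $\xi_1^*\in\mathbb Z$, $0<\delta\le1/4$, $\mathcal N\ge2$, and $N\ge N_0(\beta)$. If $A\le\delta B/4$, then every algorithm that uses only these $\mathcal N$ statistics has $p_e\ge1/2$ for some signal in $\mathcal S_{\mathcal N-1}(A,B)\cup\mathcal S_{\mathcal N}(A,B)$.
\end{theorem}
\begin{IEEEproof}
Let $y'$ have order $\mathcal N-1$ and all $c_i'=B/2$. Let its frequencies be nominal, except that $\xi'_{\mathcal N-1}=\xi^*_{\mathcal N-1}+\delta$. Let $y$ have order $\mathcal N$, nominal frequencies, and $c_i=2\widehat{y'}(\xi_i^*)$. By \eqref{dir}, $\hat y(\xi_i^*)=\widehat{y'}(\xi_i^*)$ for all $i$. The statistics therefore have the same law under both signals.

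It remains to check the amplitudes of $y$. By \eqref{dir} and \eqref{dirb},
\[
c_i=\tfrac B2\big[\mathbf 1_{\{i<\mathcal N-1\}}+\mathcal D(\mathcal N-1-i+\delta)+O(\delta/N)\big].
\]
The middle term has modulus at most $0.36$ for $i<\mathcal N-1$. It lies in $[0.9,1]$ for $i=\mathcal N-1$, and in $[2\delta/\pi,1]$ for $i=\mathcal N$. Thus $\delta B/4\le|c_i|\le B$ for large $N$.
\end{IEEEproof}

\subsection{Fixed filters}
One may try to reduce the leakage by a window. Consider any statistic $\sum_th(t)x(t)$ with fixed real weights and $\sum_th^2(t)=1$. Its noise has unit variance. A sinusoid $(c,\xi)$ contributes $\re(cH(\xi))$ to it, where $H(\xi)=\hat h(-\xi)$.

\begin{theorem}\label{window}
Fix $s>0$ and $0<\delta<s/2$. For every such $h$ and every $\nu$ with $\ell+3\le\nu\le\mathcal N$,
\[
\max_{\Omega_\nu}|H|\le e^{C\sqrt\ell}\,\varepsilon,\qquad\text{where }\
\varepsilon=\max\Big\{\frac1B,\ \max_{\Omega_1\cup\dots\cup\Omega_{\nu-1}}|H|\Big\}.
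\]
\end{theorem}
\begin{IEEEproof}
The function $\psi=\ln|H/\varepsilon|$ is subharmonic, and $\psi\le0$ on $\Omega_i$ for $i<\nu$. The Cauchy--Schwarz inequality gives $\psi(z)\le\ell+\pi|\im z|$. Put $I=[\xi^*_{\nu-1-\lceil\ell\rceil},\xi^*_{\nu-1}]$ and $\mu=\max(0,\max_I\psi)$.

Let $g(z)=\ln|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $\mathbb C\setminus I$, where the affine map $z\mapsto\zeta$ takes $I$ to $[-1,1]$. On the ellipse $g=1$ we have $\psi\le C\ell$. By the maximum principle, $\psi\le\mu+C\ell g$ inside it. Within distance $2s$ of $I$ we have $g\le C/\sqrt\ell$, and hence
\begin{equation}\label{near}
\psi\le\mu+C\sqrt\ell .
\end{equation}

For each $\xi_i^*\in I$, consider the disk $|z-\xi_i^*|<2s$ slit along $\Omega_i$. On $|z-\xi_i^*|\le s$, the harmonic measure of the outer circle is at most some $\vartheta(s,\delta)<1$. The maximum principle gives $\psi\le\vartheta(\mu+C\sqrt\ell)$ there. These smaller disks cover $I$, so $\mu\le\vartheta(\mu+C\sqrt\ell)$, and thus $\mu\le C\sqrt\ell$. Since $\Omega_\nu$ lies within distance $2s$ of $I$, \eqref{near} completes the proof.
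\end{IEEEproof}

Suppose that $A\le Be^{-(C+1)\sqrt\ell}$. Then the response to a $\nu$-th sinusoid of amplitude $A$ is at most $e^{-\sqrt\ell}$ times the larger of the noise level and the worst leakage from one preceding sinusoid. In this sense a fixed filter needs $A=B^{1-o(1)}$ at every spacing, whatever window is used.

\section{Amplitude unevenness}\label{unev}
In this section $\mathcal N\ge C\ell^2$ unless stated otherwise, and powers of $\ln B$ and $\ln N$ are ignored.

For fixed $\delta>0$ and $s<2$, Theorem~\ref{main} says that the largest tolerable unevenness $B/A$ is $B^{s/2}$. At spacing $s=1$, the integrated signal-to-noise ratio of the weakest sinusoid, in decibels, must be half that of the strongest. With known frequencies the same spacing imposes no such power law.

Next, fix the noise level and the largest physical amplitude, and let $N\to\infty$. Then $B$ is proportional to $\sqrt N$, and the smallest physical amplitude that permits uniformly consistent counting is $N^{(\kappa-1)/2}$. For $s=1$ it is $N^{-1/2}$ if the frequencies are known, but $N^{-1/4}$ for every fixed $\delta>0$. In the setting of Theorem~\ref{unif}, the rate $N^{-1/2}$ survives only while $\delta$ is at most of order $N^{-1/2}$.

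According to \cite[Sec.~VI]{Kharin}, the ML version of PMEP-C is consistent for any fixed unevenness when its exponent lies in $(0,1)$. There the order and the amplitude ratios are held fixed, so there is no conflict with our results. Theorem~\ref{main} shows that, for $\delta>0$ and $s<2$, no choice of tuning parameters can make this consistency uniform beyond the unevenness $B^{s/2}$.

Some growth of the order is necessary for the power law. If $\mathcal N$ is fixed, the function $S(u)\prod_{k\le2\mathcal N}(1-u/\lambda_k)$ annihilates all interfering frequencies in the proof of P.1, at a cost of only a power of $\ell$. We do not claim that $\ell^2$ is the slowest sufficient growth. The lower bound is also a worst-case statement, since its signals have specially chosen amplitudes and phases. The logarithmic factors have not been optimized and may be large for records of practical length.

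\section{Conclusions}
For nested models with nominally equispaced frequencies and orders exceeding a constant times $\ln^2B$, we have found, up to logarithmic factors, how the weakest countable amplitude depends on the strongest one. Any fixed frequency uncertainty changes the exponent from $\max(1-s,0)$ to $\max(1-s/2,0)$. Algorithm \eqref{alg} attains this exponent by a nonconvex search. Whether a polynomial-time algorithm can attain it for $\delta>0$ and $s<2$ remains open.

\appendices
\section{Proofs}
\subsection{Proof of Lemma \ref{filter}}
{\it Step 1: the lattice filter.} Put $\gamma=\alpha-1/\ell$, $M=e^{(1-\gamma)L}$, and $\varepsilon=e^{-\gamma L}$. For large $\ell$ we have $\alpha/2\le\gamma\le1-1/\ell$. Since $L\le\ell$, we also have $M\le e\cdot e^{(1-\alpha)L}$ and $\varepsilon\le e\cdot e^{-\alpha L}$. Consider Szeg\H{o}'s outer function
\[
F(\zeta)=\varepsilon\exp\Big(\frac L{2\pi}\int_{-\pi\gamma}^{\pi\gamma}\frac{e^{\jj\theta}+\zeta}{e^{\jj\theta}-\zeta}\,d\theta\Big),\qquad|\zeta|<1 .
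\]
It is bounded and analytic, with $F(0)=1$ and $F(\bar\zeta)=\overline{F(\zeta)}$. Its boundary modulus is $M$ for $|\theta|<\pi\gamma$ and $\varepsilon$ on the complementary arc. Define
\[
W_0(z)=\frac1{2\pi}\int_{-\pi\gamma}^{\pi\gamma}F(e^{\jj\theta})e^{\jj z\theta}\,d\theta .
\]
This function is real on $\mathbb R$ and satisfies $|W_0(z)|\le Me^{\pi\gamma|\im z|}$. The mean value property gives $W_0(0)\ge1-(1-\gamma)\varepsilon\ge\gamma$.

For $\re z>0$ we have
\[
\frac1{2\pi}\int_{-\pi}^{\pi}F(e^{\jj\theta})e^{\jj z\theta}d\theta=\frac{\sin\pi z}{\pi}\,\Phi(z),\qquad
\Phi(z)=\int_0^1F(-r)r^{z-1}dr .
\]
Indeed, for the monomial $\zeta^k$ both sides equal $\sin\pi(z+k)/(\pi(z+k))$. The identity extends to $F(a\zeta)$, $0<a<1$, by Taylor expansion, and then to $F$ by dominated convergence. Removing the complementary arc, we get
\begin{equation}\label{split}
\Big|W_0(z)-\frac{\sin\pi z}\pi\,\Phi(z)\Big|\le\varepsilon e^{\pi|\im z|},\qquad\re z>0 .
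\end{equation}

{\it Step 2: real zeros.} Integrating the Poisson kernel gives, for $0<r<1$,
\[
0<F(-r)=\varepsilon\exp\Big(\frac{2L}\pi\arctan\Big(\frac{1-r}{1+r}\tan\frac{\pi\gamma}2\Big)\Big)
\le\varepsilon e^{\ell^2(1-r)}\le\varepsilon r^{-\ell^2},
\]
where we used $\tan(\pi\gamma/2)\le2\ell/\pi$. Thus $\Phi$ is positive and decreasing on $(0,\infty)$, $|\Phi(z)|\le\Phi(\re z)$, and $\Phi(\ell^2+1)\le\varepsilon$.

Let $K$ be the least nonnegative integer with $\Phi(K+\frac32)\le\pi\varepsilon$. Then $K\le\ell^2+1$, and \eqref{split} gives
\begin{equation}\label{small}
|W_0(z)|\le2\varepsilon e^{\pi|\im z|},\qquad\re z\ge K+\tfrac32 .
\end{equation}
If $K\ge1$, then $\Phi(k+\frac12)>\pi\varepsilon$ for $0\le k\le K$. By \eqref{split}, $W_0(k+\frac12)$ has the sign $(-1)^k$ for these $k$. Hence $W_0$ has zeros $z_k\in(k-\frac12,k+\frac12)$, $1\le k\le K$.

{\it Step 3: moving the zeros.} Let $q$ be the even number among $K+5$ and $K+6$, and put
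\[
Q(z)=\prod_{k=1}^q(z-\lambda_k)\Big/\prod_{k=1}^K(z-z_k).
\]
The function $W_0Q$ is entire, has type at most $\pi\gamma$, and vanishes at $\lambda_1,\ldots,\lambda_q$. Since $\lambda_k\ge\max(b,k-3)$ and $z_k\le k+1$,
\[
|Q(0)|\ge b^3\,\frac{(q-3)!}{(K+1)!}\ge b^3 .
\]

Let $\mathcal R$ be the set of points at distance less than $1$ from $[\frac12,K+\frac12]$. For $z\notin\mathcal R$, all distances $|z-z_k|$ are at least $1$, and at most $2r+2$ of them are at most $r$. Therefore
\[
\prod_{k=1}^K\frac{|z-\lambda_k|}{|z-z_k|}\le\exp\Big(\sum_{k=1}^K\frac4{|z-z_k|}\Big)\le e^{C\ln(K+2)}\le\ell^C .
\]
At most six factors of $Q$ remain, so $|Q(z)|\le\ell^C\langle z\rangle^6$ outside $\mathcal R$. Applying the maximum principle to $W_0Q$ on $\mathcal R$, we obtain
\begin{equation}\label{big}
|W_0(z)Q(z)|\le\ell^CM\langle z\rangle^6\qquad\text{on the whole strip }|\im z|\le1 .
\end{equation}

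{\it Step 4: localization.} Set $W=W_0QS/(W_0(0)Q(0))$. Its type is at most $\pi\gamma+1/\ell\le\pi\alpha$. It is real on $\mathbb R$, equals $1$ at the origin, and has the required zeros.

Bound \eqref{Wa} follows from \eqref{big} and \eqref{S}. For $|u|\ge eT$ the same estimates give $\langle u\rangle^3|W(u)|\le\ell^CMe^{-3\ell}\le e^{-\ell}$, which is \eqref{Wc}.

Finally, let $u\ge q-2$, so that $u\ge K+3$. The closed unit disk about $u$ lies in $\re z\ge K+2$ and outside $\mathcal R$. On this disk \eqref{small}, \eqref{S}, and the bound on $Q$ give $|W|\le\ell^C\varepsilon\langle u\rangle^{-3}$. Cauchy's estimate yields \eqref{Wb}.

\subsection{Proof of Lemma \ref{sampling}}
By the Paley--Wiener theorem, $U(\xi)=\int w(u)e^{2\pi\jj\xi u}du$ for a continuous $w$ that vanishes for $|u|\ge\frac12$. On $[-\frac12,\frac12]$ it has the absolutely convergent Fourier series $w(u)=\sum_kU(k)e^{-2\pi\jj ku}$. Hence the functional $\Lambda(f)=N^{-1/2}\sum_tw(t/N)f(t)$ satisfies
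\[
|\Lambda(f)|=\Big|\sum_kU(k)\hat f(k)\Big|\le\|f\|_*\sum_k|U(k)| .
\]
On the other hand, Poisson summation gives
\[
2\Lambda(y)=\sum_{i=1}^\nu\sum_{r\in\mathbb Z}(-1)^{r(N-1)}\big[c_iU(\xi_i+rN)+\bar c_iU(-\xi_i+rN)\big].
\]
Apart from the points $\xi_i$ themselves, all arguments of $U$ are at distance at least $2\beta N$ from $\xi_0$. Their terms sum to at most $C\mathcal NN^{-3}\le C$ in modulus, because $|c_i|\le B$ and $\mathcal N\le CN$. Thus $2\Lambda(y)=\sum_ic_iU(\xi_i)+O(1)$. Subtracting the same formula for $y'$ proves the lemma.

\end{document}
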